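# Determinacy of Non-Zero-Sum Hybrid Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-competitive differential game logic $\mathsf{dGL}_{sc}$ says who wins a non-zero-sum hybrid game, given one particular attitude of the players toward each other's success. This paper asks which attitudes are *determinate*, meaning that every hybrid game has exactly one outcome in pure subgame perfect equilibrium. They are classified for any number of players with strict preferences over finitely many outcomes and a fixed outcome for each player's forfeit. If forfeiting is a player's worst outcome, a two-player attitude is determinate exactly when it is semi-competitive, in a sense that extends to more than four outcomes. The semantics of $\mathsf{dGL}_{sc}$ is shown to compute the unique equilibrium outcome of its attitude. If every player has an individual win/lose goal and loses by forfeiting, there are exactly 130 determinate attitudes for three players and none for four or more. Finally, the published $\mathsf{dGL}_{sc}$ calculus is shown to be incomplete relative to zero-sum differential game logic $\mathsf{dGL}$, and a relatively complete extension is given.

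## 1 Introduction

Cyber-physical systems that share an airspace or a road rarely have identical or opposite interests. Two aircraft both want to avoid a collision, while each also wants to keep its course. Differential game logic $\mathsf{dGL}$ [17] verifies such encounters by treating one agent as the adversary of the other. Butte and Platzer's $\mathsf{dGL}_{sc}$ [7] gives each player a separate goal. It must then say what a player does when several options are equally good for that player's own goal. Its answer is *semi-competitiveness*: a winning player helps the other to win, and a losing player withholds help.

With this attitude, the logic assigns a definite set of winners to every game and state. Other attitudes need not justify any definite assignment. Suppose each aircraft prefers that the other one swerves, but would rather swerve than leave the conflict unresolved. If they decide in turns, it is an equilibrium for either of them to wait for the other. A proof based on one of these equilibria says nothing about a system that follows the second.

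This paper asks which attitudes give *every* hybrid game exactly one equilibrium outcome, and so whether semi-competitiveness is a modeling choice or a necessity. The answer covers all strict preferences over finitely many outcomes, with a fixed outcome for each player's forfeit. There are three possible obstructions, each visible in a game with one loop. In their absence, the outcome is found by a finite sequence of zero-sum computations.

For two players whose worst outcome is their own forfeit, semi-competitiveness is forced. For players who have individual win/lose goals and lose by forfeiting, there is a threshold. Three players can be determinate, but only if their sympathies run in a cycle. Four players never can.

Since these results single out $\mathsf{dGL}_{sc}$, its axiomatization is examined as well. The calculus of [7] misses a valid formula about a single loop, which refutes the complementarization elimination theorem stated there. An additional induction rule, together with axioms for atomic games, gives completeness relative to $\mathsf{dGL}$.

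Section 2 discusses related work, and Section 3 recalls $\mathsf{dGL}$ and $\mathsf{dGL}_{sc}$. Section 4 defines attitudes and values. Section 5 gives the classification and its consequences, and Section 6 treats the proof calculus. The proofs are in the appendix.

## 2 Related Work

Finite perfect-information games with strict preferences have a unique subgame perfect outcome by backward induction [11]. Apt and Simon [3] extend uniqueness to well-founded games. Hybrid games with loops have infinite plays, so these results do not apply. With infinite plays, Borel determinacy [15] settles the two-player zero-sum case [13]. Löwe [14] obtains determinacy for many players with preferences in zero-sum games with open and closed payoffs, using labellings as the solution concept.

In non-zero-sum infinite games, subgame perfect equilibria may fail to exist, as an example of Solan and Vieille [19] shows. One of the three obstructions below is their example. Games on a cycle with stopping options are a standard source of counterexamples [4]. Recent work decides the existence of equilibria in a given graph game [6], whereas this paper fixes the preferences and quantifies over the games. Treating terminal outcomes one at a time by attractors is known from zero-sum deterministic graphical games [2], and that idea is used here.

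Among program logics, Pauly [16] verifies subgame perfect equilibria of mechanisms. Three-player differential game logic [8] computes what each coalition can enforce against the remaining players. Its game syntax is adopted here. Its authors expect further players to add no essential difficulty. For the different question of a unique equilibrium outcome, Theorem 3 separates three players from four.

Closest to this paper, besides [7], is Le Roux's characterization of the linear preferences for which subgame perfect equilibria always *exist* when outcomes are measurable in the Hausdorff difference hierarchy [12]; see also [5]. Those preferences split into layers, within which any two players agree or are opposed. The class found here is incomparable with that one. The two aircraft above have layered preferences but no unique outcome. The 130 three-player attitudes are not layered, and their determinacy depends on the fact that every loop of a hybrid game has an owner.

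## 3 Preliminaries

The hybrid games of $\mathsf{dGL}$ [17] are given by
$$\alpha,\beta ::= x:=e \mid x'=e\,\&\,Q \mid\ ?Q \mid \alpha\cup\beta \mid \alpha;\beta \mid \alpha^* \mid \alpha^d .$$
Evolution domains are first-order throughout this paper. Angel chooses durations, branches and whether to repeat, and she has to pass the tests. The dual operator $^d$ exchanges her role with that of Demon. A player *forfeits* by failing a test, by having to start a differential equation outside its domain, or by controlling the outermost loop that is repeated infinitely often.

Let $\mathcal S$ be the set of states. Angel's winning region $\varsigma_\alpha(X)$ consists of the states from which she can force that the play is completed in $X$ or forfeited by Demon [17]. Demon's region is $\delta_\alpha(Y)=\mathcal S\setminus\varsigma_\alpha(\mathcal S\setminus Y)$. The game $\alpha^{-d}$ is $\alpha$ without its dual operators. Thus $\varsigma_{\alpha^{-d}}(X)$ consists of the states from which some play of $\alpha$ is completed in $X$.

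The logic $\mathsf{dGL}_{sc}$ extends first-order real arithmetic by modalities $\langle\alpha\rangle(P,Q)$ and $[\alpha](P,Q)$. They say that Angel, respectively Demon, wins when her goal is $P$ and his is $Q$. By [7, Lemma 4], their winning regions are
$$\varsigma_\alpha(X,Y)=\varsigma_{\alpha^{-d}}(X\cap Y)\cup\varsigma_\alpha(X),\qquad \delta_\alpha(X,Y)=\varsigma_{\alpha^{-d}}(X\cap Y)\cup\delta_\alpha(Y). \tag{1}$$
The intersection of these two regions is $\varsigma_{\alpha^{-d}}(X\cap Y)$ [7, Corollary 2]. The abbreviations $\langle\alpha\rangle P\equiv\langle\alpha\rangle(P,\neg P)$ and $[\alpha]Q\equiv[\alpha](\neg Q,Q)$ embed $\mathsf{dGL}$ into $\mathsf{dGL}_{sc}$.

## 4 Hybrid Games with Attitudes

### 4.1 Attitudes

Let $N=\{1,\dots,n\}$ be the set of players, with $n\ge2$. For $n=2$, Angel is player 1 and Demon is player 2.

**Definition 1 (Attitude).** An *attitude* consists of a finite set $O$ of outcomes and, for each player $i$, a strict linear order $<_i$ on $O$ and a *forfeit outcome* $f_i\in O$. Larger outcomes are preferred, and $F=\{f_1,\dots,f_n\}$. The attitude is

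- *punitive* if each $f_i$ is the $<_i$-least outcome;
- *goal-based* if $O$ is the set of subsets of $N$, each $i$ prefers all sets containing $i$ to all other sets, and $i\notin f_i$.

In a goal-based attitude, an outcome is a set of winners, and the orders record how the players break ties. The attitude described in [7] is both punitive and goal-based:
$$f_1=\{2\}<_1\emptyset<_1\{1\}<_1\{1,2\},\qquad f_2=\{1\}<_2\emptyset<_2\{2\}<_2\{1,2\}. \tag{2}$$

### 4.2 Syntax

As in [8], an index names the player in control:
$$\alpha,\beta ::= x:=e \mid \{x'=e\,\&\,Q\}_i \mid\ ?_iQ \mid \alpha\cup_i\beta \mid \alpha;\beta \mid \alpha^{*i}.$$
The owner $i$ of the loop $\alpha^{*i}$ decides before every round whether to repeat or to exit. A $\mathsf{dGL}$ game is read in this syntax by giving Demon the operators that lie under an odd number of duals.

### 4.3 Semantics

A *goal* is a function $g:\mathcal S\to O$. Individual goals $X_1,\dots,X_n\subseteq\mathcal S$ correspond to $g(\nu)=\{i\mid \nu\in X_i\}$.

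The *game tree* $T(\alpha,g,\omega)$ consists of the histories of $\alpha$ from state $\omega$ at which a decision is due or the play has ended. A play completed in state $\nu$ has outcome $g(\nu)$. A play forfeited by $i$ has outcome $f_i$. The outcome of an infinite play depends only on which loops are repeated infinitely often, so it is a Borel function of the play.

Strategies are pure and may depend on the history. A strategy profile is a *subgame perfect equilibrium* (SPE) if there is no node from which a single player gets a better outcome by changing strategy.

**Definition 2 (Determinacy).** A game tree has *value* $o$ if it has an SPE and all its SPEs have outcome $o$. The value of $T(\alpha,g,\omega)$ is written $(V_\alpha g)(\omega)$. An attitude is *determinate* if this value exists for all $\alpha$, $g$ and $\omega$.

Loop-free games always have values, by backward induction. Excluding ties in Definition 1 loses nothing: if a player were indifferent between two distinct outcomes, a single choice between them would already have no value.

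## 5 Determinate Attitudes and Their Relation to $\mathsf{dGL}_{sc}$

### 5.1 Classification

The owner $l$ of a loop can refuse to exit it, and then somebody forfeits. So $l$ has a veto against every outcome outside
$$O_l=\{o\in O\mid o\ge_l \min\nolimits_l F\}.$$
Among the outcomes that survive this veto, three patterns cause trouble.

**Definition 3 (Obstruction).** An *obstruction* consists of a player $l$, the outcome $c=f_l$, two distinct players $i,j$ and outcomes $a,b\in O_l$ satisfying one of the following:

- *Mistrust:* $a=b$, $\ a<_i c$ and $a<_j c$.
- *Standoff:* $c<_i a<_i b$ and $c<_j b<_j a$.
- *Preemption:* $b<_i a<_i c$ and $c<_j b<_j a$, where $l\in\{i,j\}$.

To interpret them, let $i$ and $j$ move in turns. Player $i$ may stop with outcome $a$, player $j$ may stop with outcome $b$, and never stopping yields $c$. Under mistrust, both may stop merely because the other is about to. In a standoff, either may wait for the other, like the aircraft in the introduction. Preemption is the pattern of [12, 19].

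**Lemma 1 (Single-Loop Counterexamples).** *If an attitude has a mistrust or standoff obstruction, some game with one loop and no differential equation has two SPEs with different outcomes. If it has a preemption obstruction, some such game has no SPE.*

Without these local patterns, the preferences have a global structure. There is a zero-sum core around the forfeit outcomes, and the other outcomes are good or bad for a player relative to this core.

**Definition 4 (Coherence).** A *core* is a set $K\supseteq F$ that is an interval of every $<_i$ and that any two distinct players order oppositely. The outcomes above $K$ in $<_i$ form the set $G_i$ of *good* outcomes for $i$. Those below form the set $B_i$ of *bad* outcomes. An attitude is *coherent* if it has a core such that:

- **(C1)** An outcome that is good for some player is bad for at most one player.
- **(C2)** Any two players $i,j$ order $G_i\cap G_j$ in the same way.
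- **(C3)** Any two players $i,j$ order $G_i\cap B_j$ oppositely.

For $n\ge3$ a core has just one element, since three players cannot disagree pairwise about two outcomes.

**Lemma 2 (Structure).** *An attitude without obstructions is coherent.*

Coherence makes it possible to solve a loop owned by $l$. After the veto, the best remaining good outcome of $l$ is also best for all other players, with at most one exception, for whom it is worst. Whether it is reached is therefore a zero-sum question. Once that question is answered, the outcome can be removed.

**Lemma 3 (Peeling).** *Fix a coherent attitude with core $K$ and a player $l$. Every game tree whose leaves have outcomes in $K\cup G_l$, and whose infinite plays receive outcomes in $K$ by a Borel function, has a value.*

The three lemmas lead to the main result.

**Theorem 1 (Classification).** *For every attitude, the following are equivalent:*

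1. *It is determinate.*
2. *It has no obstruction.*
3. *It is coherent.*

Each determinate attitude therefore has a semantics that obeys backward induction and can be expressed in zero-sum logic.

**Corollary 1 (Reduction to $\mathsf{dGL}$).** *For a determinate attitude,*
$$V_{\alpha\cup_i\beta}\,g=\max\nolimits_i(V_\alpha g,V_\beta g),\qquad V_{\alpha;\beta}\,g=V_\alpha(V_\beta g).$$
*If the tests of $\alpha$ and all sets $g^{-1}(o)$ are definable in $\mathsf{dGL}$, then so are all sets $(V_\alpha g)^{-1}(o)$.*

### 5.2 Punitive Attitudes

Tests and the termination of loops usually model obligations, which suggests a punitive attitude. Call a two-player attitude *semi-competitive* if $O$ splits into a nonempty set $K$ and a set $G$ such that both players prefer all of $G$ to all of $K$, agree on $G$, and are opposed on $K$. Attitude (2) has this form with $G=\{\{1,2\}\}$.

The next theorem shows that each of three requirements forces this form. They are determinacy, monotonicity in the players' preferences, and a reduction like (1).

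**Theorem 2 (Necessity of Semi-Competitiveness).** *For a punitive two-player attitude, the following are equivalent:*

1. *It is determinate.*
2. *It is semi-competitive.*
3. *For all loop-free $\alpha$ and both players $i$, if $g\le_i h$ pointwise, then $V_\alpha g\le_i V_\alpha h$ pointwise.*
4. *For loop-free $\alpha$, the map $V_\alpha$ depends only on the two $\mathsf{dGL}$ maps $\varsigma_\alpha$ and $\varsigma_{\alpha^{-d}}$.*

*In this case, for all $\alpha$, including those with loops,*
$$\{V_\alpha g\ge_1t\}=\begin{cases}\varsigma_{\alpha^{-d}}(\{g\ge_1t\}) & \text{if } t\in G,\\[2pt] \varsigma_{\alpha^{-d}}(\{g\in G\})\cup\varsigma_\alpha(\{g\ge_1t\}) & \text{if } t\in K\setminus\{f_1\}.\end{cases}\tag{3}$$
*A punitive attitude for three or more players is determinate iff all players have the same order.*

Take attitude (2) and $t=\{1\}$, and compare (3) with (1). Together with the symmetric statement for Demon, this gives a strategic meaning to the fixpoint semantics of [7].

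**Corollary 2 (Adequacy).** *Under attitude (2), every hybrid game with goals $X,Y$ has an SPE from every state $\omega$. In every SPE, Angel wins iff $\omega\in\varsigma_\alpha(X,Y)$, and Demon wins iff $\omega\in\delta_\alpha(X,Y)$.*

### 5.3 Individual Goals

Goal-based attitudes need not be punitive, and this leaves room for further determinate ones.

**Theorem 3 (Three Players but Not Four).** *Among goal-based attitudes:*

1. *For $n=2$ with $f_1=\{2\}$ and $f_2=\{1\}$, exactly three of the 16 attitudes are determinate. They are listed in Table 1.*
2. *For $n=3$, exactly 130 attitudes are determinate. In each of them, all forfeits have outcome $\emptyset$ and, after possibly exchanging the names of two players,*
$$\{i+1,i-1\}<_i\{i+1\}<_i\emptyset<_i\{i-1\}\qquad\text{for all } i \text{ (modulo 3)}. \tag{4}$$
3. *For $n\ge4$, no attitude is determinate. Some game with one loop always has two SPEs with different sets of winners.*

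**Table 1.** Determinate two-player attitudes. Demon's order is symmetric to Angel's.

| Name | Angel's order | A player prefers that the other one |
|---|---|---|
| Semi-competitive | $\{2\}<\emptyset<\{1\}<\{1,2\}$ | has the same result |
| Benevolent | $\emptyset<\{2\}<\{1\}<\{1,2\}$ | wins |
| Contrarian | $\emptyset<\{2\}<\{1,2\}<\{1\}$ | has the opposite result |

In the fourth symmetric attitude, each player prefers that the other one loses. These are the preferences behind secure equilibria [9]. They have a preemption obstruction with $a=\{1,2\}$ and $b=\emptyset$.

*Example 1.* One of the 130 attitudes is given by
$$\{2,3\}<_1\{2\}<_1\emptyset<_1\{3\}<_1\{1\}<_1\{1,3\}<_1\{1,2\}<_1\{1,2,3\}$$
and its cyclic shifts. Let three aircraft negotiate one landing slot $s$, where aircraft $i$ has the goal $s=i$. In turn, each may offer the slot to its predecessor or pass:
$$s:=0;\ \Big(?_1\,s=0;\ \big(s:=3\ \cup_1\ (s:=1\ \cup_2\ (s:=2\ \cup_3\ s:=0))\big)\Big)^{*1}.$$
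Aircraft 1 owns the loop and vetoes the outcome $\{2\}$. Of the remaining outcomes, aircraft 1 and 2 both like $\{1\}$ best, and together they can enforce it. So the value is $\{1\}$.

The owner is essential here. If every offer were final, this would be a three-cycle game of the kind studied in [4]. Making an offer at every odd turn would be an SPE, and so would making one at every even turn. In both profiles, a player who passes gets the slot, and a player who offers would otherwise get the singleton that this player likes least. The two outcomes are $\{3\}$ and $\{1\}$.

## 6 Proof Calculus

This section returns to $\mathsf{dGL}_{sc}$. Write $J_\alpha(P,Q)$ for the joint win $\langle\alpha\rangle(P,Q)\land[\alpha](P,Q)$. The calculus of [7] consists of first-order rules, axioms for assignments and solvable differential equations, and the following:

$$\begin{aligned}
&\langle ?R\rangle(P,Q)\leftrightarrow R\land P \qquad [?R](P,Q)\leftrightarrow\neg R\lor Q\\
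&\langle\alpha^d\rangle(P,Q)\leftrightarrow[\alpha](Q,P)\qquad [\alpha^d](P,Q)\leftrightarrow\langle\alpha\rangle(Q,P)\\
&\langle\alpha\cup\beta\rangle(P,Q)\leftrightarrow\langle\alpha\rangle(P,Q)\lor\langle\beta\rangle(P,Q)\\
&[\alpha\cup\beta](P,Q)\leftrightarrow\big([\alpha](P,Q)\land[\beta](P,Q)\big)\lor J_\alpha(P,Q)\lor J_\beta(P,Q)\\
&\langle\alpha;\beta\rangle(P,Q)\leftrightarrow\langle\alpha\rangle\big(\langle\beta\rangle(P,Q),[\beta](P,Q)\big)\\
&[\alpha;\beta](P,Q)\leftrightarrow[\alpha]\big(\langle\beta\rangle(P,Q),[\beta](P,Q)\big)\\
\langle{}^*\rangle\quad&\langle\alpha^*\rangle(P,Q)\leftrightarrow P\lor\langle\alpha;\alpha^*\rangle(P,Q)\\
[{}^*]\quad&[\alpha^*](P,Q)\leftrightarrow(P\land Q)\lor J_{\alpha;\alpha^*}(P,Q)\lor\big(Q\land[\alpha;\alpha^*]Q\big)\\
\text{det}\quad&\neg\langle\alpha\rangle P\leftrightarrow[\alpha]\neg P
\end{aligned}$$

$$\text{M}\ \frac{P_1\to P_2\qquad Q_1\to Q_2}{\langle\alpha\rangle(P_1,Q_1)\to\langle\alpha\rangle(P_2,Q_2)}\qquad \text{M}_2\ \frac{P_1\to P_2\qquad P_1\land Q_1\to\bot}{\langle\alpha\rangle(P_1,Q_1)\to\langle\alpha\rangle(P_2,Q_2)}$$

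$$\text{FP}\ \frac{P\lor\langle\alpha\rangle R_1\to R_1\qquad (P\land Q)\lor J_\alpha(R_2,R_2)\to R_2}{\langle\alpha^*\rangle(P,Q)\to R_1\lor R_2}$$

This calculus is sound [7, Theorem 1]. The *complementarization axioms* are the syntactic form of (1):
$$\langle\alpha\rangle(P,Q)\leftrightarrow\langle\alpha^{-d}\rangle(P\land Q)\lor\langle\alpha\rangle P,\qquad [\alpha](P,Q)\leftrightarrow\langle\alpha^{-d}\rangle(P\land Q)\lor[\alpha]Q. \tag{5}$$
Let $\mathcal C$ be the calculus above, extended by all valid $\mathsf{dGL}$ formulas and by the instances of (5) in which $\alpha$ is an assignment or a differential equation.

Rule FP bounds only Angel's winning region. Where she wins on her own, nothing forces Demon's region to be the *least* one compatible with cooperation. The game
$$\gamma_x\ \equiv\ x:=x\ \cup\ \big(?\neg(x\ge x)\big)^d$$
exploits this gap. In it, Angel may either do nothing or make Demon forfeit.

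**Theorem 4 (Incompleteness).** *The formula $[\gamma_x^*](x=0,\,x=0)\to x=0$ is valid but not provable in $\mathcal C$.*

This formula follows from (5) and a valid $\mathsf{dGL}$ formula. Hence (5) is not admissible, contrary to [7, Theorem 2], on which the completeness proof in [7] rests. The missing principle is
$$\text{FP}_2\ \frac{(P\land Q)\lor J_\alpha(R,R)\to R}{J_{\alpha^*}(P,Q)\to R}.$$
This rule is due to Butte and Platzer, whose appendix lists it without proof as admissible or derivable. Theorems 4 and 5 together show that it is neither, and that adding it suffices.

**Theorem 5 (Relative Completeness).** *A $\mathsf{dGL}_{sc}$ formula with first-order evolution domains is valid iff it is provable in $\mathcal C+\mathrm{FP}_2$.*

## 7 Conclusion

This paper classifies the attitudes under which every hybrid game has exactly one pure equilibrium outcome. For two players with punitive forfeits, these are the semi-competitive attitudes. Among goal-based attitudes, determinacy is possible for up to three players and impossible beyond. The paper also locates a gap in the $\mathsf{dGL}_{sc}$ calculus and closes it.

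Corollary 1 reduces reasoning about any determinate attitude to $\mathsf{dGL}$, but it does so by encoding the game. Compositional calculi for the benevolent, contrarian and cyclic attitudes remain future work. For four or more players with individual goals, a logic of subgame perfect play has to reason about sets of outcomes or select among equilibria.

## A Appendix

### Proof of Lemma 1

Choose $k$ such that $w=f_k$ is the $<_l$-least element of $F$. Consider the game
$$s:=0;\ \Big(?_k\,s=0;\ \big(s:=1\ \cup_i\ (s:=2\ \cup_j\ s:=0)\big)\Big)^{*l}.$$
Let the goal be $a$ where $s=1$, $b$ where $s=2$, and $w$ elsewhere. Player $i$ *stops* by choosing $s:=1$, and $j$ stops by choosing $s:=2$. The infinite play has outcome $c$.

Call a loop decision *proper* if it repeats when $s=0$ and exits otherwise. An improper decision ends the play with $w$, which is $<_l$-least among $a,b,c,w$. So a profile with proper loop decisions is an SPE as soon as no player gains by changing stopping decisions alone.

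*Mistrust.* If nobody ever stops, the outcome is $c$, and stopping yields the worse outcome $a$. If both always stop, the outcome is $a$, whatever one of them does instead. Both profiles are SPEs.

*Standoff.* Let $i$ always stop and $j$ never stop. From every node before a stop, the outcome is $a$. This is the best of $a,b,c$ for $j$, while $i$ can only obtain $a$ or $c<_ia$. So this profile is an SPE. The symmetric profile is an SPE with outcome $b$.

*Preemption.* Suppose there is an SPE. After a stop, $l$ chooses between $w$ and the outcome of that stop, so the latter results. At $s=0$, player $l$ repeats, because repeating and then stopping guarantees more than $w$. Indeed, $w\le_ib<_ia$ if $l=i$, and $w\le_jc<_jb<_ja$ if $l=j$.

Suppose the strategy of $j$ stops in only finitely many rounds. After these rounds, $i$ can obtain the preferred outcome $c$ and therefore never stops. Then $j$ gains by stopping, a contradiction.

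So $j$ stops in two rounds $r<r'$. In round $r'$, player $i$ stops, since $b<_ia$. Going backward, the outcome from every earlier turn is $a$: player $j$ passes because $b<_ja$, and $i$ obtains $a$ either way. Thus $j$ does not stop in round $r$, a contradiction. ∎

### Proof of Lemma 2

If two players both preferred some $f_l$ to another element of $F\subseteq O_l$, this would be mistrust. So any two players order $F$ oppositely. If $|F|=1$, then $K=F$ is a core.

Otherwise $n=2$ and $F=\{p,q\}$ with $q<_1p$ and $p<_2q$. The condition $l\in\{i,j\}$ of preemption then holds automatically. Let $q<_1o<_1p$, so that $o\in O_1$.

- Suppose $o<_2p$. If $f_1=p$, this is mistrust with $l=1$ and $a=o$. If $f_1=q$, it is preemption with $l=j=1$, $i=2$, $b=o$ and $a=p$.
- Suppose $q<_2o$. This is preemption with $c=p$, $i=1$, $j=2$, $b=q$ and $a=o$. Both $a$ and $b$ lie in $O_1\cap O_2$, so it does not matter whose forfeit outcome $p$ is.

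Hence $p<_2o<_2q$. By symmetry, the closed interval between $p$ and $q$ is the same set $K\subseteq O_1\cap O_2$ in both orders. Suppose both players preferred $a$ to $b$ for some $a,b\in K$. Then neither is an endpoint, and $b<_1a<_1p$ with $p<_2b<_2a$ is preemption. So $K$ is a core.

In both cases, $f_l\in K$ and $G_l\subseteq O_l$ for all $l$. Let $i\ne j$.

- An outcome in $G_l\cap B_i\cap B_j$ gives mistrust.
- Two outcomes in $G_i\cap G_j$ that $i$ and $j$ order differently give a standoff with $l=i$.
- Two outcomes in $B_i\cap G_j$ that they order alike give preemption with $l=j$.

So (C1)–(C3) hold. ∎

### Proof of Lemma 3

The proof is by induction on a set $E$ with $K\subseteq E\subseteq K\cup G_l$ that contains all outcomes of the tree.

*Base case $E=K$.* The claim is trivial if $|K|=1$. Otherwise $n=2$ and the game is zero-sum. This case is known [13], and the argument is as follows. Apply Borel determinacy [15] to the finitely many thresholds. Every node $h$ then has an outcome $v(h)$ such that each player can guarantee at least $v(h)$ from $h$, in that player's own order. Every SPE therefore yields $v(h)$ from $h$.

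For existence, let each player keep the strategy adopted earlier as long as it guarantees $v$ of the current node, and adopt one that does otherwise. Along a play from $h$ in which a player behaves like this, $v$ never decreases for that player, and it strictly increases at every switch. So there are finitely many switches, and the player gets at least $v(h)$. The two strategies form an SPE.

*Inductive step.* Let $t$ be the $<_l$-greatest element of $E$, so $t\in G_l$. For every player $i$, there are two possibilities.

- If $t\in G_i$, then $t$ is $<_i$-greatest in $E$. A greater element would lie in $G_i\cap G_l$ and violate (C2).
- If $t\in B_i$, then $t$ is $<_i$-least in $E$. A smaller element would lie in $B_i\cap G_l$ and violate (C3).

By (C1), at most one player is of the second kind. Call that player the *opponent*.

Let $A$ be the least set of nodes that contains

- the leaves with outcome $t$,
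- every node of the opponent all of whose children are in $A$, and
- every node of another player that has a child in $A$.

The stages of this induction assign ordinal ranks to the nodes of $A$.

Only the opponent can move from outside $A$ into $A$, and every inner node outside $A$ has a child outside $A$. Deleting $A$ therefore leaves a forest of game trees without new leaves. Their outcomes lie in $E\setminus\{t\}$, since infinite plays have outcomes in $K$. By the induction hypothesis, each of these components has a value.

*Existence.* Play an SPE in each component. In $A$, let the opponent move arbitrarily, and let the other players move to a child of smaller rank. From a node in $A$, the outcome is $t$ whatever the opponent does, and $t$ is best for everybody else. From a node outside $A$, a deviation that stays in the component is not profitable. Any other deviation is one by the opponent that enters $A$, and it yields the opponent's worst outcome $t$. So the profile is an SPE.

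*Uniqueness.* Take any SPE. By induction on the rank, it yields $t$ from every node in $A$. Indeed, at a node of the opponent all children yield $t$. At any other inner node, the owner can move to a child that yields $t$, the owner's best outcome.

From a node outside $A$, the SPE does not yield $t$. The opponent can avoid $t$ by staying outside $A$, and if there is no opponent, no play enters $A$. Hence the SPE never moves from outside $A$ into $A$. It restricts to an SPE of each component, and so yields the value of that component. ∎

### Proof of Theorem 1

Lemma 1 gives $1\Rightarrow2$, and Lemma 2 gives $2\Rightarrow3$. The proof of $3\Rightarrow1$ uses the following observation.

*Cutting.* Let $U$ be a set of pairwise incomparable nodes whose subtrees have values. Replacing these subtrees by leaves carrying their values does not change the set of SPE outcomes. Indeed, an SPE of the whole tree yields the value of each $u\in U$ from $u$, so it restricts to an SPE of the cut tree. Conversely, extend an SPE of the cut tree by SPEs of the subtrees. A deviation that reaches $u\in U$ gives the deviator at most the value of $u$, so the extension is an SPE.

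Now fix a coherent attitude. It is shown by induction on the game that its tree has a value for every goal $g$ and every state.

1. Atomic games involve at most one decision. Since $O$ is finite, a best available outcome exists, and it is the value.
2. For $\alpha\cup_i\beta$, cut at the two children of the root. The value is $\max_i(V_\alpha g,V_\beta g)$.
3. For $\alpha;\beta$, cut where $\alpha$ has just been completed. The result is the tree of $\alpha$ with goal $V_\beta g$.
4. For $\alpha^{*l}$, delete those exit moves of this loop whose outcome lies in $B_l$. The affected nodes keep their move to repeat. All other leaves are forfeits or exits with outcomes in $K\cup G_l$, so the pruned tree has a value by Lemma 3.

   From every inner node of the whole tree, $l$ can secure an outcome in $F\subseteq K$ by never exiting. So no SPE of the whole tree uses a deleted move, and each one restricts to an SPE of the pruned tree. Conversely, an SPE of the pruned tree yields an outcome in $K\cup G_l$ from every node. Only $l$ can use a deleted move, and doing so yields an outcome in $B_l$. So it is also an SPE of the whole tree. ∎

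### Proof of Corollary 1

The two equations were obtained in the preceding proof. Definability follows by induction on the game. For atomic games and choices, the value is a Boolean combination of $\mathsf{dGL}$ formulas. For sequential games, use the induction hypothesis twice.

For a loop, the subtree at a node depends only on its *position*, which consists of a state and one of finitely many program points. Store the program point in a fresh variable. The moves between positions are then given by a loop-free hybrid program, and the deleted exits are definable.

Run the proof of Lemma 3 with $E=K\cup G_l$, treating all components at once. Each set $A$ is a set of positions. It is a least fixpoint over the move relation, with the earlier sets as parameters. On the remaining positions, the value is constant if $|K|=1$. Otherwise, whether the value is at least a given outcome is a parity game, with priorities given by the nesting of loops. Its winning region is defined by a μ-calculus formula [10].

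So all value regions are definable in the differential μ-calculus, which has the same expressive power as $\mathsf{dGL}$ [1]. ∎

### Proof of Theorem 2

In a punitive attitude, a core contains every player's worst outcome. Hence $B_i=\emptyset$ and $G_i=O\setminus K$ for all $i$. For $n=2$, coherence is therefore the same as semi-competitiveness. For $n\ge3$, where $|K|=1$, it says that all orders are equal. Theorem 1 now gives $1\Leftrightarrow2$ and the last claim.

*$2$ implies (3), $3$ and $4$.* Suppose some leaf of $T(\alpha,g,\omega)$ has an outcome in $G$. The best such outcome is the best outcome in the tree for both players. By backward induction along a finite path to it, it is the value.

Otherwise all outcomes lie in $K$, and the value is the best outcome that Angel can guarantee. Every $t\in K\setminus\{f_1\}$ satisfies $f_1<_1t\le_1f_2$. So she can guarantee at least $t$ iff $\omega\in\varsigma_\alpha(\{g\ge_1t\})$.

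This proves (3), and statement 4 follows. The sets $G$ and $\{o\mid o\ge_1t\}$ are upward closed in $<_1$, and $\mathsf{dGL}$ winning regions are monotone. So statement 3 follows for Angel, and by symmetry for Demon.

*Each of $3$ and $4$ implies $1$.* Both statements imply:

$(\ast)$ For $i\ne j$ and $a\in O$, the map $o\mapsto\max_i(a,o)$ is monotone with respect to $\le_j$.

For statement 3, use the game $s:=1\cup_i s:=2$. For statement 4, use the games
$$s:=1\cup_i(s:=2\cup_js:=3)\qquad\text{and}\qquad(s:=1\cup_is:=2)\cup_j(s:=1\cup_is:=3).$$
They have the same maps $\varsigma_\alpha$ and $\varsigma_{\alpha^{-d}}$. Equality of their values is the distributive law of quasi-lattices [18],
$$\max\nolimits_i\big(a,\max\nolimits_j(o,o')\big)=\max\nolimits_j\big(\max\nolimits_i(a,o),\max\nolimits_i(a,o')\big),$$
which gives $(\ast)$.

Now each obstruction is excluded.

- Mistrust is impossible, because $c=f_l$ is worst for $l\in\{i,j\}$.
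- In a standoff, $c<_jb$ but $\max_i(a,c)=a>_jb=\max_i(a,b)$, contradicting $(\ast)$.
- Under preemption, $a<_ic$ but $\max_j(b,a)=a>_ib=\max_j(b,c)$, contradicting $(\ast)$.

So the attitude is determinate by Theorem 1. ∎

### Proof of Theorem 3

*Two players.* If the attitude has a core, the closed interval $I$ between $\{1\}$ and $\{2\}$ is the same for both players, and they order it oppositely. Both prefer $\{1,2\}$ to $\emptyset$, so $I$ contains at most one of these two outcomes. The three remaining possibilities for $I$ determine the three attitudes of Table 1.

Each of them is coherent with core $I$. The players have the same good and the same bad outcomes, and there is at most one of each.

*At least three players.* Assume that there is neither mistrust nor a standoff. As in the proof of Lemma 2, all forfeit outcomes are equal. Since $i\notin f_i$ for all $i$, they equal $\emptyset$. That proof also shows that (C1) and (C2) hold for the core $\{\emptyset\}$. Every set containing $i$ is good for $i$.

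Draw an arrow $i\to j$ if $\{j\}$ is bad for $i$. By (C1), at most one arrow enters each player. Distinct players $i,j$ order $\{i\}$ and $\{j\}$ oppositely. By (C2), these two outcomes are not both good for both, so there is an arrow between $i$ and $j$. Counting arrows gives
$$\binom n2\le n,$$
and hence $n\le3$. For $n\ge4$ there is therefore mistrust or a standoff, and Lemma 1 proves claim 3.

*Exactly three players.* Let the attitude be coherent. The count above is tight, so the arrows form a directed triangle. There are two orientations, which differ by exchanging two names. Take $i\to i+1$. Then $\{i+1\}$ is bad and $\{i-1\}$ is good for $i$.

The set $\{i+1,i-1\}$ is bad for $i$. Otherwise it and $\{i\}$ would be good for both $i$ and $i+1$, who order them oppositely. Thus
$$B_i=\big\{\{i+1\},\{i+1,i-1\}\big\},\qquad G_i\cap G_{i+1}=\big\{\{i\},\{i,i+1\},N\big\}.$$
Player $i+1$ loses in $\{i\}$ and so ranks it lowest in this intersection. Therefore (C2) holds iff, for all $i$:

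- (i) $\{i\}<_i\{i,i+1\}$ and $\{i\}<_iN$;
- (ii) players $i$ and $i+1$ agree on whether $\{i,i+1\}$ is below $N$.

Both elements of $B_i$ are good for the other two players, who by (C2) both rank $\{i+1\}$ lower. So, given (C2), condition (C3) holds iff $\{i+1,i-1\}<_i\{i+1\}$ for all $i$. Hence the coherent attitudes of this orientation are exactly those with $F=\{\emptyset\}$ that satisfy (4), (i) and (ii).

It remains to count the orders of the four sets containing each player. Put $e_i=0$ if players $i$ and $i+1$ rank $\{i,i+1\}$ below $N$, and $e_i=1$ otherwise. By (i), $e_i$ fixes how $i$ orders $\{i\}$, $\{i,i+1\}$ and $N$. The fourth set $\{i-1,i\}$ must be inserted below $N$ if $e_{i-1}=0$, and above $N$ otherwise. The number of ways to do so is the entry in row $e_i$ and column $e_{i-1}$ of
$$M=\begin{pmatrix}3&1\\2&2\end{pmatrix}.$$
The eigenvalues of $M$ are $4$ and $1$. Summing over $e_1,e_2,e_3$ gives $\operatorname{tr}M^3=65$ attitudes for each orientation, and $130$ in total. ∎

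### Proof of Theorem 4

Let $\eta_x\equiv x:=0\cup\gamma_x$. In each of $\gamma_x$, $\gamma_x^*$, $\eta_x$ and $\gamma_x;\eta_x$, Angel can make Demon forfeit. So these games have the same $\mathsf{dGL}$ semantics: Angel's region is $\mathcal S$ and Demon's is empty. By (1), their diamond modalities are true for all goals, and the following equivalences are valid:
$$\begin{aligned}[\gamma_x^*](P,Q)&\leftrightarrow P\land Q,\\ [\eta_x](P,Q)&\leftrightarrow(P\land Q)\lor\langle x:=0\rangle(P\land Q),\\ [\gamma_x;\eta_x](P,Q)&\leftrightarrow[\eta_x](P,Q).\end{aligned}$$
The first shows that the formula in the theorem is valid.

Let $\varphi^\sharp$ arise from $\varphi$ by replacing every occurrence of $\gamma_x^*$ by $\eta_x$, for every variable $x$. This translation preserves free and bound variables and commutes with renaming. It also commutes with admissible substitution of terms. Indeed, every term in $\gamma_x^*$ is the variable $x$, which this loop binds, so an admissible substitution neither creates nor destroys an occurrence of $\gamma_x^*$.

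The claim is that $\varphi^\sharp$ is valid whenever $\mathcal C$ proves $\varphi$. It is shown by induction on the derivation.

If $\varphi$ is a valid $\mathsf{dGL}$ formula, so is $\varphi^\sharp$, since $\gamma_x^*$ and $\eta_x$ have the same $\mathsf{dGL}$ semantics. Every other instance of an axiom or rule translates to an instance of the same sound axiom or rule, except for the following three with $\alpha\equiv\gamma_x$. Here $P,Q,R_1$ denote formulas that have already been translated.

1. Axiom $\langle{}^*\rangle$ becomes $\langle\eta_x\rangle(P,Q)\leftrightarrow P\lor\langle\gamma_x;\eta_x\rangle(P,Q)$. Both sides are true.
2. Axiom $[{}^*]$ becomes
$$[\eta_x](P,Q)\leftrightarrow(P\land Q)\lor J_{\gamma_x;\eta_x}(P,Q)\lor\big(Q\land[\gamma_x;\eta_x]Q\big).$$
The first disjunct implies the left side, the second is equivalent to it, and the third is false.
3. The first premise of FP becomes $P\lor\langle\gamma_x\rangle R_1\to R_1$. If it is valid, then $R_1$ is valid, and so is the translated conclusion.

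The translation of the formula in the theorem is $[\eta_x](x=0,x=0)\to x=0$. It is false wherever $x\ne0$, so the formula is not provable. ∎

### Proof of Theorem 5

Since $J_\alpha(P,Q)$ is equivalent to $\langle\alpha^{-d}\rangle(P\land Q)$, rule $\mathrm{FP}_2$ expresses the least fixpoint property of $(\alpha^{-d})^*$ and is sound. Completeness is shown in three steps.

*Step 1: Zero-sum reasoning.* The dual axioms yield M and $\mathrm M_2$ for boxes as well. Using M and det, the axioms specialize to the $\mathsf{dGL}$ axioms for tests, choice, composition, duality and unrolling, with arbitrary $\mathsf{dGL}_{sc}$ formulas as goals. Rule $\mathrm M_2$ gives monotonicity of $\langle\alpha\rangle P$ in $P$.

The $\mathsf{dGL}$ fixpoint rule infers $\langle\alpha^*\rangle P\to R$ from $P\lor\langle\alpha\rangle R\to R$. It follows from FP with $Q\equiv\neg P$ and $R_2\equiv\bot$. The second premise is provable, because $J_\alpha(\bot,\bot)$ implies $\langle\alpha\rangle\bot\land[\alpha]\neg\bot$ by M, which contradicts det.

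Consequently, if $\alpha'$ arises from $\alpha$ by replacing tests by provably equivalent ones, then $\langle\alpha\rangle P\leftrightarrow\langle\alpha'\rangle P$ is provable for all $P$. This follows by induction on $\alpha$. For a loop, each direction uses the fixpoint rule with the other side as $R$. By det, the same holds for $[\alpha]Q$.

*Step 2: Cooperation.* For all $\alpha,P,Q$, the formula
$$\langle\alpha^{-d}\rangle(P\land Q)\to J_\alpha(P,Q)\tag{6}$$
is provable, by induction on $\alpha$.

For assignments and differential equations, use (5). For tests, choices and duals, use their axioms and the induction hypothesis. For $\alpha;\beta$, the hypothesis for $\beta$ and monotonicity lead to $\langle\alpha^{-d}\rangle J_\beta(P,Q)$. The hypothesis for $\alpha$, with goals $\langle\beta\rangle(P,Q)$ and $[\beta](P,Q)$, then gives $J_{\alpha;\beta}(P,Q)$.

For $\alpha^*$, put $R\equiv J_{\alpha^*}(P,Q)$. The hypothesis for $\alpha$ gives $\langle\alpha^{-d}\rangle R\to J_{\alpha;\alpha^*}(P,Q)$. By $\langle{}^*\rangle$ and $[{}^*]$, both $P\land Q$ and $J_{\alpha;\alpha^*}(P,Q)$ imply $R$. The $\mathsf{dGL}$ fixpoint rule yields (6).

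*Step 3: Reduction.* Call a formula *reducible* if it is provably equivalent to a $\mathsf{dGL}$ formula. A valid reducible formula is provable, because its $\mathsf{dGL}$ equivalent is valid by soundness and hence an axiom. It therefore suffices to prove two claims by simultaneous structural induction:

- Every formula is reducible.
- For every game, both modalities are reducible whenever the goals are.

Connectives and quantifiers preserve reducibility. For assignments and differential equations, use (5) and M. For tests, choices, sequential games and duals, use their axioms and the induction hypothesis.

Consider $\alpha^*$ with reducible $P,Q$, and put $C\equiv\langle(\alpha^{-d})^*\rangle(P\land Q)$. The tests of $\alpha$ are reducible by the induction hypothesis. By Step 1, so are $C$, $\langle\alpha^*\rangle P$ and $[\alpha^*]Q$. It remains to prove (5) for $\alpha^*$. Both implications from right to left follow from (6) and $\mathrm M_2$.

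For the converse implications, consider
$$(P\land Q)\lor J_\alpha(C,C)\to C .$$
This formula is valid. It is reducible by the induction hypothesis for $\alpha$, and hence provable. Rule FP with $R_1\equiv\langle\alpha^*\rangle P$ and $R_2\equiv C$ now proves
$$\langle\alpha^*\rangle(P,Q)\to C\lor\langle\alpha^*\rangle P,$$
and $\mathrm{FP}_2$ proves $J_{\alpha^*}(P,Q)\to C$.

Finally, assume $[\alpha^*](P,Q)$ and unfold it by $[{}^*]$. Each of the first two disjuncts implies $\langle\alpha^*\rangle(P,Q)$ by $\langle{}^*\rangle$. Together with the assumption, this gives $J_{\alpha^*}(P,Q)$ and hence $C$. The third disjunct implies $[\alpha^*]Q$, by $[{}^*]$ for the goals $(\neg Q,Q)$. Thus $[\alpha^*](P,Q)\to C\lor[\alpha^*]Q$ is provable. ∎
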